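# How Robust Can a Strong Invariant Coordinate System Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite set of projection directions can be made affine invariant by first standardizing the data with a strong invariant coordinate system (SICS) functional. We determine how stable this step can be for $n\ge d+2$ points in dimension $d\ge2$.

To preserve continuity in the data, one must average over at least $\lfloor d/2\rfloor\lfloor (n-d-1)/2\rfloor+1$ coordinate systems, and $d(n-d-1)+1$ explicit ones suffice. A continuous affine invariant outlyingness function that is a maximum of weighted absolute deviations along spanning directions needs at least $n-1$ directions for even $d$ and $n-2$ for odd $d$, and $n-1$ suffice. Every compact group $G$ acting orthogonally on $\mathbb R^p$ has a continuous weighted frame of size at most $\dim(\mathbb R^p/G)+1$. For rotations of $n\ge2d$ points, ordered or unordered, the least size has order $dn$, which answers questions of Dym, Lawrence, and Siegel.

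Finally, for normal samples with $n\ge Cd$, the largest number of replaced observations under which a SICS functional can keep its axes nearly fixed in mean square has order $\min(n,d\sqrt n)$. The functional attaining this order depends on the ordering of the observations, and no fast algorithm for it is claimed.

*AMS 2000 Subject Classification:* Primary 62H99. Secondary 62G35, 55M30.

*Key words and phrases:* Outlier detection; Projection pursuit; Affine invariance; Invariant coordinates; Frame averaging; Robustness.

# 1 Introduction

Projection outlyingness is robust and affine invariant, but it requires a supremum over all directions. Mazumder and Serfling (2011) propose to use a short fixed list of directions, such as $4d$ of them. They restore invariance by applying the list to data standardized by a *SICS functional* (Serfling, 2010). This is a nonsingular matrix $D(\mathbb X)$, computed from the data $\mathbb X=[X_1\cdots X_n]$, such that
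$$D(A\mathbb X+b)=k\,D(\mathbb X)A^{-1}$$
for every nonsingular $A$ and vector $b$, with some scalar $k=k(A,b,\mathbb X)\ne0$.

The robustness of such a method depends on that of $D$. The matrix $(D'D)^{-1}$ is a shape estimator, and robust shape estimation is well understood. But $D$ also has an *orientation*, which decides which projections of the data are inspected. Breakdown points defined through eigenvalues say nothing about it. We ask whether the orientation can be stable (i) under small movements of all observations, and (ii) under arbitrary replacement of some of them.

Section 2 provides the tools for (i). In Section 3 we allow a weighted average over several coordinate systems, and show that the least number preserving continuity has order $d(n-d)$ for $n\ge d+3$. We also show that a continuous affine invariant outlyingness function of maximum type needs essentially one direction per observation, however its directions are selected. Both lower bounds remain linear in $n$, for fixed $d$, when continuity is required only near the normal model.

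Section 4 treats arbitrary compact groups. In machine learning, SICS standardization is called canonicalization, and its averaged form is called frame averaging (Puny et al., 2022). Dym, Lawrence, and Siegel (2024) proved that canonicalization can destroy continuity, and constructed continuous weighted frames for $SO(d)$ with about $n^{d-1}$ elements. They asked for stronger lower bounds on the size, and whether unordered point clouds admit a continuous canonicalization. We show that the least size has order $dn$ for $n\ge2d$, and that the second answer is negative for $n\ge d+2$. The upper bound follows from a theorem valid for every compact linear group.

Section 5 answers (ii) for normal samples with $n\ge Cd$. Replacing order $d\sqrt n$ observations steers any SICS functional close to any prescribed orientation. Conversely, one SICS functional resists order $\min(n,d\sqrt n)$ replacements. In this range, resistance to a fixed fraction of contamination is therefore possible exactly when $n=O(d^2)$.

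Several earlier ideas enter the proofs. Topological obstructions to continuous statistical procedures were studied by Ellis (1991). Burago, Ivanov, and Tabachnikov (2010) studied continuous choices of convex bodies in subspaces, and Theorem 6 is a sharp count in that setting. Lemma 1 is a cup-length bound of the kind developed for measure-valued sections by Dranishnikov and Jauhari (2024) and Knudsen and Weinberger (2024). Algorithm A uses the rank condensers of Gabizon and Raz (2008) and Forbes and Shpilka (2012). Theorem 7 generalizes the recursion of Dym, Lawrence, and Siegel, and adds a dimension count that controls its size. Section 5 uses concentration as an attack (Mahloujifar, Diochnos, and Mahmoody, 2019) and resilience as a defense (Steinhardt, Charikar, and Valiant, 2018).

# 2 Continuous Selections with Few Atoms

Throughout, $d\ge2$ and $n\ge d+2$. Let $\mathcal X$ be the set of $d\times n$ data matrices whose columns affinely span $\mathbb R^d$. Let $\mathbb R^n_0$ be the space of vectors with coordinate sum zero.

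For $\mathbb X\in\mathcal X$, the row space $E(\mathbb X)$ of the centered data matrix is a point of the Grassmannian $\mathrm{Gr}_d(\mathbb R_0^n)$. Two data sets are affine images of one another exactly when they have the same $E$. An orthonormal basis of $E$ can locally be chosen continuously. Hence a continuous affine invariant function of the data is a continuous function of $E$.

We use Čech cohomology with rational coefficients and the following standard facts for metric spaces (Bredon, 1997, Chapter II).

- **(T1)** A class vanishing on a subset vanishes on a neighborhood of it.
- **(T2)** Pullback by a finite covering is injective. If a finite group $\Gamma$ acts on $Z$, pullback identifies $H^*(Z/\Gamma)$ with the $\Gamma$-invariant part of $H^*(Z)$.
- **(T3)** If $\alpha$ vanishes on each of $k$ open sets covering the space, then $\alpha^k=0$.

**Lemma 1** *Let $\pi:B\to Z$ be a continuous map of metric spaces. Let $z\mapsto\nu_z$ be weakly continuous, where $\nu_z$ is a probability measure whose support consists of at least $r$ and at most $s$ points of $\pi^{-1}(z)$. If $\pi^*\alpha=0$, then $\alpha^{s-r+1}=0$.*

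PROOF OF LEMMA 1. Let $Z_k$ be the set where $\nu_z$ has exactly $k$ atoms, and let $B_k\subset B$ be the set of these atoms. Fix $z_0\in Z_k$ and surround its atoms by disjoint open sets. By weak continuity, each of these sets contains an atom of $\nu_z$ for $z$ near $z_0$. If also $z\in Z_k$, each contains exactly one. The open sets can be taken arbitrarily small, so these atoms move continuously. Thus $\pi:B_k\to Z_k$ is a $k$-sheeted covering.

Since $\pi^*\alpha=0$, (T2) shows that $\alpha$ vanishes on $Z_k$. Now apply (T1) and (T3) to $Z_r,\dots,Z_s$. $\square$

**Lemma 2** *Let $W$ be a Euclidean space of dimension $N>d$, and let $\gamma$ be the tautological bundle over $\mathrm{Gr}_d(W)$.*

*(i) Its first Pontryagin class satisfies $p_1^{ab}\ne0$, where $a=\lfloor d/2\rfloor$ and $b=\lfloor(N-d)/2\rfloor$.*

*(ii) For even $d$, its Euler class on the oriented Grassmannian satisfies $e^{N-d}\ne0$.*

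PROOF OF LEMMA 2. (i) The Pontryagin classes of $\gamma$ and $\gamma^\perp$ generate the subring
$$\mathbb Q[p_1,\dots,p_a,\bar p_1,\dots,\bar p_b]\big/\big((1+p_1+\cdots+p_a)(1+\bar p_1+\cdots+\bar p_b)=1\big)$$
(Borel, 1953; Takeuchi, 1962). This is the cohomology ring of $\mathrm{Gr}_a(\mathbb C^{a+b})$ with degrees doubled. There $p_1$ corresponds, up to sign, to the hyperplane class of a projective variety of dimension $ab$. Its $ab$-th power is therefore nonzero.

(ii) The tangent space at an oriented $E$ is $\mathrm{Hom}(E,E^\perp)$. A basis of $E^\perp$ identifies it with $E^{N-d}$. As $d$ is even, the resulting orientation does not depend on the basis, so it orients the manifold.

Fix orthonormal $w_1,\dots,w_{N-d}\in W$. Their projections onto $E$ form a section of $\gamma^{\oplus(N-d)}$. It vanishes only at the two orientations of $\{w_1,\dots,w_{N-d}\}^\perp$. At both zeros its derivative is the identification just described. Hence $e^{N-d}$ integrates to $2$. $\square$

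Robust procedures need not be defined at highly degenerate data, so we also localize our bounds. For $0<\eta<1$, let $\mathcal N_\eta\subset\mathcal X$ consist of the data sets all of whose projections, standardized by their mean and standard deviation, have empirical distribution function uniformly within $\eta$ of the standard normal one. This set is affine invariant.

**Lemma 3** *There is a universal $c_0>0$ with the following property. If $N_\eta=\lfloor c_0\eta^2n\rfloor>d$, then some $W\subset\mathbb R_0^n$ of dimension $N_\eta$ satisfies $\{\mathbb X:E(\mathbb X)\subset W\}\subset\mathcal N_\eta$.*

PROOF OF LEMMA 3. Draw $n$ standard normal vectors in dimension $N=N_\eta$. With positive probability, their empirical measure is within $C\sqrt{N/n}$ of the normal law on all halfspaces, and their mean and covariance are within $C\sqrt{N/n}$ of $0$ and $I$ in Euclidean and operator norm (Vershynin, 2018, Chapters 4 and 8). For small $c_0$, all standardized projections of this sample are then within $\eta$ of normal. Let $W$ be the row space of its centered data matrix. If $E(\mathbb X)\subset W$, each centered projection of $\mathbb X$ is a centered projection of this sample. $\square$

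# 3 Continuous Affine Invariant Standardization

## 3.1 The number of coordinate systems

**Definition 4** A *weighted SICS of size $s$* on an affine invariant set $\mathcal D\subset\mathcal X$ assigns to each $\mathbb X\in\mathcal D$ nonsingular affine maps $T_1,\dots,T_s$ and nonnegative weights $w_1,\dots,w_s$ with sum $1$, in such a way that
$$\nu_{\mathbb X}=\sum_j w_j\,\delta_{T_j\mathbb X}$$
is unchanged by affine transformation of $\mathbb X$. It is *continuous* if $\nu_{\mathbb X}$ is weakly continuous in $\mathbb X$.

No continuity is required of the individual $T_j$ or $w_j$. Size $1$ corresponds to ordinary SICS standardization.

A weighted SICS turns any outlyingness function $O$ into the affine invariant function
$$\bar O(x,\mathbb X)=\sum_jw_j\,O(T_jx,T_j\mathbb X).$$
It is continuous exactly when $\bar O$ is continuous for every bounded continuous $O$. For one implication, note that $T_j$ is the least squares affine fit of $T_j\mathbb X$ to $\mathbb X$, a continuous function of this pair. For the other, take $O$ independent of $x$.

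Let $m$ and $V$ be affine equivariant location and positive definite scatter estimators that are continuous on $\mathcal D$. On all of $\mathcal X$ one may use the sample mean and covariance. Write $\mathrm{pol}(B)$ for the orthogonal factor in the polar decomposition of a nonsingular matrix $B$.

**Algorithm A, for a continuous weighted SICS**

1. Form $C=[X_1-X_n\ \cdots\ X_{n-1}-X_n]$.
2. For $t=1,\dots,d(n-d-1)+1$, let $W_t$ be the $(n-1)\times d$ matrix with $(i,l)$ entry $t^i\,i^{\,l-1}$.
3. Take $w_t$ proportional to $\det(CW_t)^2$.
4. When $w_t>0$, put $D_t=\mathrm{pol}(V^{-1/2}CW_t)'\,V^{-1/2}$ and $T_tx=D_t(x-m)$.

Here $D_t'D_t=V^{-1}$, so each $D_t$ inherits the eigenvalue robustness of $V$.

**Theorem 5** *(i) Algorithm A gives a continuous weighted SICS on $\mathcal D$ of size $d(n-d-1)+1$.*

*(ii) Every continuous weighted SICS on $\mathcal X$ has size*
$$s\ \ge\ \left\lfloor\frac d2\right\rfloor\left\lfloor\frac{N-d}2\right\rfloor+1,\qquad N=n-1.$$
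*On $\mathcal N_\eta$ the same bound holds with $N=N_\eta$, provided $N_\eta>d$.*

PROOF OF THEOREM 5. (i) By the Cauchy–Binet formula,
$$\det(CW_t)=\sum_{|I|=d}\det(C_I)\prod_{i<j\text{ in }I}(j-i)\ \ t^{\sum_{i\in I}i}.$$
Among the sets $I$ with $\det(C_I)\ne0$, the greedy basis is the unique one with least sum. So this polynomial in $t$ is nonzero. Its exponents lie in an interval of length $d(n-1-d)$, so it has at most that many nonzero roots. The weights are therefore well defined, continuous, and affine invariant.

An affine transformation with linear part $A$ changes $C$ to $AC$, and changes $V^{-1/2}$ to $QV^{-1/2}A^{-1}$ for some orthogonal $Q$. Thus $D_t$ becomes $D_tA^{-1}$, and $T_t\mathbb X$ is invariant. It is continuous wherever $w_t>0$, so $\nu_{\mathbb X}$ is weakly continuous.

(ii) Let $W$ be $\mathbb R^n_0$ or the subspace of Lemma 3. Take $Z=\mathrm{Gr}_d(W)$, $B=\{\mathbb X:E(\mathbb X)\subset W\}$, and $\pi=E$. The measures $\nu_{\mathbb X}$ define a weakly continuous family on $Z$, supported on the fibers of $\pi$.

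The rows of the centered data matrix trivialize $\pi^*\gamma$, so $\pi^*p_1=0$. Lemma 1 gives $p_1^s=0$, and Lemma 2(i) gives $s>ab$. $\square$

For $n\ge d+3$, the two bounds on $\mathcal X$ differ by a factor of at most $9$. The lower bound also holds if standardized data are specified only up to translation and a nonzero scalar $k$. In that case $B$ is doubly covered by the centered matrices of unit norm, and (T2) again gives $\pi^*p_1=0$.

## 3.2 The number of directions

One might hope that discontinuous directions could still produce a continuous outlyingness function. Consider functions of *maximum type with $s$ directions*,
$$O(x,\mathbb X)=\max_{1\le j\le s}|a_j'x-b_j|,\qquad \mathrm{span}(a_1,\dots,a_s)=\mathbb R^d, \tag{1}$$
where $a_j$ and $b_j$ depend on $\mathbb X$ in any way. This includes a maximum of median–MAD scaled deviations with positive MADs. The spanning condition says that $O\to\infty$ as $\|x\|\to\infty$. Call $O$ *weakly affine invariant* if an affine transformation of $(x,\mathbb X)$ multiplies it by a positive factor not depending on $x$.

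**Theorem 6** *Suppose that (1) is weakly affine invariant and, for each $x$, continuous on $\mathcal X$. Put $N=n-1$. Then $s\ge N$ for even $d$, and $s\ge N-1$ for odd $d$. On $\mathcal N_\eta$ the same bounds hold with $N=N_\eta$, provided $N_\eta>d$. For every $d$, there is such a function on $\mathcal X$ with $n-1$ directions.*

PROOF OF THEOREM 6. For existence, use $\max_{i<n}|(X_i-X_n)'V^{-1}(x-m)|$ with the sample mean and covariance.

For the lower bound, consider the norm $\|x\|_{\mathbb X}=\max_j|a_j'x|$. For $t>0$,
$$\big|\,\|x\|_{\mathbb X}-O(tx,\mathbb X)/t\,\big|\le O(0,\mathbb X)/t .$$
Hence this norm is determined by $O$ and is continuous in $\mathbb X$. Pointwise convergence of norms is uniform on the sphere, so its unit ball $K(\mathbb X)$ is continuous in the Hausdorff metric.

Let $W$ be as in the preceding proof. Given $E\subset W$, choose $\mathbb X$ whose rows form an orthonormal basis of $E$, and put $K_E=\mathbb X'K(\mathbb X)\subset E$. By invariance, $K_E$ does not depend on the basis, apart from dilation. It is a symmetric polytope with between $d$ and $s$ pairs of facets.

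Give each line normal to a facet a weight proportional to the area of that facet. This defines a probability measure $\nu_E$ on the lines of $E$, with between $d$ and $s$ atoms. It is weakly continuous, because surface area measures are weakly continuous under Hausdorff convergence (Schneider, 2014, Section 4.2).

Let $d$ be even. Take $Z$ to be the oriented Grassmannian and $B$ the bundle of lines of $\gamma$. The Euler class vanishes on the sphere bundle of $\gamma$, and hence on $B$ by (T2). Lemma 1 gives $e^{s-d+1}=0$. By Lemma 2(ii), $s-d+1>N-d$, that is, $s\ge N$.

Let $d$ be odd, and fix a unit vector $w\in W$. For each $(d-1)$-dimensional $E_1\subset W\cap w^\perp$, use the polytope $K_{E_1\oplus\mathbb Rw}\cap E_1$. It varies continuously, up to dilation, and has at most $s$ pairs of facets. The even case gives $s\ge N-1$. $\square$

# 4 Continuous Frames for Any Compact Group

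Let $G$ be a closed subgroup of $O(p)$. A *continuous frame of size $s$* is a weakly continuous family $(\nu_x)_{x\in\mathbb R^p}$ of probability measures such that $\nu_{gx}=\nu_x$ and $\nu_x$ is supported on at most $s$ points of the orbit $Gx$. Then $f\mapsto\int f\,d\nu_x$ makes every continuous function invariant and continuous, using at most $s$ evaluations. This is the property studied by Dym, Lawrence, and Siegel (2024).

The argument of Theorem 5(i) no longer suffices, since continuity is now required also at points with nontrivial stabilizer, such as rank deficient data. Breaking the remaining symmetry in stages can multiply the numbers of choices made at the stages. We show that generic tie-breaking prevents this.

We use standard facts on semialgebraic sets (Bochnak, Coste, and Roy, 1998). Compact linear groups are algebraic, and polynomial invariants realize $\mathbb R^p/G$ as a semialgebraic set.

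**Theorem 7** *Every closed subgroup $G\subset O(p)$ has a continuous frame of size at most $q+1$, where $q=\dim(\mathbb R^p/G)$.*

PROOF OF THEOREM 7. *Step 1: a finite tree of subgroups.* Each node $v$ carries a closed subgroup $G_v$, and the root carries $G$. Let $P_v$ be the projection onto the orthogonal complement of the fixed space of $G_v$. If $P_v=0$, the node is a leaf.

Otherwise, let $y$ be a unit vector in the range of $P_v$. Its orbit $G_vy$ is a compact submanifold. So for some $r(y)>0$, each point at distance less than $r(y)$ from the orbit has a unique nearest point on it, which varies continuously. Finitely many of these tubes cover the unit sphere of the range of $P_v$. Give $v$ one child $c$ for each selected vector $y_c$, and let $G_c$ be the stabilizer of $y_c$ in $G_v$.

This is a proper subgroup of $G_v$. A compact Lie group has no infinite strictly decreasing chain of closed subgroups, so the tree is finite.

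*Step 2: passing to a child.* If $P_vx\ne0$, put $\hat x=P_vx/\|P_vx\|$. For the children $c$ of $v$, let $\phi_c(x)$ be proportional to
$$\big(r(y_c)-\mathrm{dist}(\hat x,G_vy_c)\big)_+,$$
normalized so that the largest value is $1$. These functions are continuous and $G_v$-invariant.

If $\phi_c(x)>0$, choose $g\in G_v$ such that $y_c$ is the orbit point nearest to $g\hat x$. This $g$ is unique up to left multiplication by $G_c$. Thus $\sigma_c(x)=G_cgx\in\mathbb R^p/G_c$ is well defined and depends only on $G_vx$. It is continuous on $\{\phi_c>0\}$, by compactness of $G_v$ and continuity of the nearest point.

*Step 3: the frame.* Take numbers $\lambda_c>0$ and $0<\tau<1$, to be specified below. Among the children of $v$, use probability weights
$$w_c(x)\ \propto\ \Big(\lambda_c\phi_c(x)-(1-\tau)\max_{c'}\lambda_{c'}\phi_{c'}(x)\Big)_+ .$$
Starting from the leaves, define
$$\nu^v_x=\delta_x\ \text{ if }P_vx=0,\qquad \nu_x^v=\sum_cw_c(x)\,\nu^c_{\sigma_c(x)}\ \text{ otherwise.}$$
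By induction, $\nu^v_x$ depends only on $G_vx$ and is supported on this orbit.

It is continuous where $P_vx\ne0$, since $w_c$ is continuous and vanishes when $\phi_c$ does. If $P_vx=0$, then $G_v$ fixes $x$. The orbit of any $\tilde x$ then lies within $\|\tilde x-x\|$ of $x$, so continuity holds there too. The measure at the root is thus a continuous frame.

*Step 4: its size.* Starting from $x$ at the root, apply the maps $\sigma_c$ along every path on which they are defined. Record the resulting value of $\phi_c$ as $z_c(x)$, and put $z_c(x)=0$ where it is undefined. The map $x\mapsto z(x)$ is bounded, semialgebraic, and $G$-invariant. So the closure $S$ of its image is a compact semialgebraic set of dimension at most $q$. On $S$, each block of sibling coordinates has maximum $0$ or $1$.

For $z\in S$, define
$$J(z,\tau)=\sum_{\text{nonzero blocks}}\Big(\#\big\{c:\lambda_cz_c\ge(1-\tau)\max_{c'}\lambda_{c'}z_{c'}\big\}-1\Big),$$
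where $c$ and $c'$ range over the block. The paths with positive weight form a tree. Its number of leaves is $1$ plus the sum over its internal nodes of one less than the number of children. Hence the frame has at most $1+J(z(x),\tau)$ atoms.

Suppose $J(z,0)>q$. Fix one maximizer $c'$ in each nonzero block. There are then $q+1$ distinct other nodes $c$, each satisfying
$$z_c/z_{c'}=\lambda_{c'}/\lambda_c \tag{2}$$
with the maximizer of its block. There are finitely many possible lists of such pairs. For each list, the left sides of (2) range over a semialgebraic subset of $\mathbb R^{q+1}$ of dimension at most $q$, which is a null set. The right sides have a joint density when the $\lambda_c$ are independent and uniform on $[1,2]$. We may therefore fix $\lambda$ so that $J(z,0)\le q$ on all of $S$.

Finally, $J(z,\tau)\le q$ on $S$ for some $\tau>0$. Otherwise there would be violations along a sequence $\tau\to0$. Passing to a subsequence with a fixed pattern of counted nodes and convergent $z$ would give $J(z,0)>q$. $\square$

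**Corollary 8** *For $O(d)$ or $SO(d)$ acting on $n\ge d+2$ points in $\mathbb R^d$, the least size $s$ of a continuous frame satisfies*
$$\left\lfloor\frac d2\right\rfloor\left\lfloor\frac{n-d}2\right\rfloor+1\ \le\ s\ \le\ dn-\frac{d(d-1)}2+1 .$$
*The same bounds hold if permutations of the points are added to the group, or if the group acts on unordered point clouds.*

PROOF OF COROLLARY 8. Let $G$ be the group, including the permutations $S_n$ in the last two cases. Then $\mathbb R^{d\times n}/G$ has dimension $dn-d(d-1)/2$. Theorem 7 gives the upper bound, after pushing the measures to $\mathbb R^{d\times n}/S_n$ in the unordered case.

For the lower bound, restrict to the set $\mathrm{St}$ of matrices with orthonormal rows. The space $Z=\mathrm{St}/G$ is a quotient of the oriented Grassmannian of $\mathbb R^n$ by a finite group that preserves $\gamma$ as an unoriented bundle. By (T2) and Lemma 2(i), $p_1$ descends to a class $\alpha$ on $Z$ with $\alpha^{ab}\ne0$, where now $N=n$.

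The pullback of $\alpha$ to $\mathrm{St}$ is zero, since $\gamma$ is trivial there. By (T2), so is its pullback to $\mathrm{St}/S_n$ in the unordered case. Apply Lemma 1. $\square$

# 5 Replacement Robustness of a Single SICS Functional

We now turn from all data sets to typical ones. Let $\mathbb X$ be a sample from an elliptical distribution with a density and scatter matrix $\Sigma$. For $\mathbb Y\in\mathcal X$, the *orientation* of a SICS functional $D$ is
$$U(\mathbb Y)=\mathrm{pol}\big(D(\mathbb Y)\Sigma^{1/2}\big).$$
Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Then $\|U(\mathbb Y)-U(\mathbb X)\|_F^2/d$ is the mean squared displacement of the coordinate axes. Replacements are made in place, and may depend on the whole sample.

**Theorem 9** *For $0<\delta<1/2$ there are $c,C>0$, depending only on $\delta$, such that the following hold.*

*(i) Let $D$ be any Borel SICS functional. With probability at least $1-\delta$, for every $Q\in O(d)$ some $\mathbb Y\in\mathcal X$ differs from $\mathbb X$ in at most $Cd\sqrt n$ observations and satisfies $\min_\pm\|U(\mathbb Y)\pm Q\|\le\delta$.*

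*(ii) For $n\ge Cd$ there is a Borel SICS functional with the following property at every nonsingular normal distribution. With probability at least $1-\delta$, every $\mathbb Y$ differing from $\mathbb X$ in at most $c\min(n,d\sqrt n)$ observations belongs to $\mathcal X$, the singular values of $D(\mathbb Y)\Sigma^{1/2}$ lie in $[1-\delta,1+\delta]$, and*
$$\|U(\mathbb Y)-U(\mathbb X)\|_F\le\delta\sqrt d. \tag{3}$$

In (i), take $Q$ to be $U(\mathbb X)$ with its rows cyclically permuted. Then $\|U(\mathbb Y)\pm U(\mathbb X)\|_F\ge(\sqrt2-\delta)\sqrt d$ for both signs, so (3) fails. Thus the order $\min(n,d\sqrt n)$ is optimal.

## 5.1 Steering the orientation

PROOF OF THEOREM 9(i). By equivariance, assume that the distribution is spherical. Choose a $\delta/2$-net of $O(d)$ in operator norm with $J\le(5/\delta)^{d^2}$ elements. For $Q$ in the net, put
$$\mathcal A_Q=\{\mathbb Y\in\mathcal X:\min_\pm\|U(\mathbb Y)\pm Q\|\le\delta/2\}.$$
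These sets cover $\mathcal X$. They have equal probabilities, since $U(R\mathbb Y)=\pm U(\mathbb Y)R'$ for orthogonal $R$. Each therefore contains a compact set of probability at least $1/(2J)$.

Let $f_Q$ be the number of replacements needed to reach that compact set. Changing one observation changes $f_Q$ by at most $1$. By McDiarmid's (1989) inequality, each tail of $f_Q-\mathbb Ef_Q$ at level $t$ has probability at most $e^{-2t^2/n}$. The lower tail gives $\mathbb Ef_Q\le\sqrt{n\log(2J)/2}$. The upper tail and a union bound then give
$$\max_Qf_Q\le\sqrt{n\log(2J)/2}+\sqrt{n\log(J/\delta)/2}\le Cd\sqrt n$$
with probability at least $1-\delta$. $\square$

## 5.2 A functional of optimal order

Like Serfling (2010), we obtain an orientation from consecutive blocks of observations. Put
$$b=\lfloor n/(2d)\rfloor,\qquad M=bd,\qquad \ell=\lfloor c\min(n,d\sqrt n)\rfloor .$$
Then $M\ge n/4$. Remove location by forming $\zeta_i(\mathbb X)=(X_{2i}-X_{2i-1})/\sqrt2$ for $i\le M$. Divide these indices into blocks $I_1,\dots,I_d$ of size $b$. For $z=(z_1,\dots,z_M)$, let $H(z)$ be the $d\times d$ matrix with columns
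$$h_j=M^{-1/2}\sum_{i\in I_j}z_i .$$

We use constants $K,t,\theta,L_0$, to be chosen in that order and to depend only on $\delta$. Put $\beta=\delta^2/20$, $L=L_0(1+\sqrt{d/b})$, and
$$r(a)=\mathrm{sgn}(a)(|a|-L)_+,\qquad \rho_j(z)=M^{-1/2}\sup_{\|v\|\le2}\Big|\sum_{i\in I_j}r(v'z_i)\Big|.$$
Call $z$ *regular* if it satisfies the following three conditions.

- **(R1)** $H(z)$ is nonsingular, its columns have norm at most $K$, and at most $\beta d$ of its singular values are below $t$.
- **(R2)** $\sum_j\rho_j(z)\le\theta d$.
- **(R3)** For every index set $I$ with $|I|\ge M-2\ell$, the eigenvalues of $M^{-1}\sum_{i\in I}z_iz_i'$ lie in $[1-\theta,1+\theta]$.

**Lemma 10** *The constants, including $c$ and $C$, can be chosen so that $M$ independent $N(0,I_d)$ vectors are regular with probability at least $1-\delta$, and*
$$2\theta\le\delta,\qquad K\theta\le1,\qquad 28\sqrt{K\theta}\le\beta t,\qquad L\ell/\sqrt M\le\theta d. \tag{4}$$

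PROOF OF LEMMA 10. We make each condition fail with probability at most $\delta/3$.

The entries of $H$ are independent $N(0,1/d)$. Chebyshev's inequality and a union bound give $P(\max_j\|h_j\|>K)\le2/(K^2-1)^2$.

Let $\sigma_j$ be the singular values of $H$. The variable $d^d\det(H)^2$ is distributed as a product of independent $\chi_1^2,\dots,\chi_d^2$ variables, and $\mathbb E\log\chi_j^2\ge\log j-2$. Hence $\mathbb E\sum_j\log\sigma_j^2\ge-3d$. Also $\mathbb E\sum_j\log_+\sigma_j^2\le\mathbb E\|H\|_F^2=d$. It follows that
$$\mathbb E\,\#\{j:\sigma_j<t\}\le4d/\log(t^{-2}).$$
Large $K$ and small $t$ thus ensure (R1). Now choose $\theta$ to satisfy the first three inequalities in (4).

For (R2), the function $r$ is odd, and its derivative is bounded by $|a|/L$ almost everywhere. So for $\|v\|,\|w\|\le2$, the variable $r(v'z_i)-r(w'z_i)$ is centered and is bounded in absolute value by
$$|(v-w)'z_i|\,(|v'z_i|+|w'z_i|)/L .$$
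Its subexponential norm is at most $C_1\|v-w\|/L$. Chain over $2^{-k}$-nets of the ball, whose log-cardinalities are $O((k+1)d)$. Bernstein's inequality gives
$$\mathbb E\rho_j\le\frac{C_2}{L\sqrt M}\sum_{k\ge0}2^{-k}\Big(\sqrt{b(k+1)d}+(k+1)d\Big)\le\frac{C_3}{L_0},$$
with universal $C_1,C_2,C_3$. Large $L_0$ ensures (R2), by Markov's inequality.

For (R3), take $c\le\theta/32$, so that $2\ell\le8cM\le\theta M/4$. For a fixed $I$, the event $\||I|^{-1}\sum_Iz_iz_i'-I_d\|>\theta/2$ has probability at most $2\exp(C_4d-c_4\theta^2M)$, with universal $C_4,c_4>0$ (Vershynin, 2018, Chapter 4). There are at most $\exp\{8cM\log(e/(8c))\}$ choices of $I$. Small $c$ and large $C$ therefore ensure (R3).

Finally, $L/\sqrt M=L_0(M^{-1/2}+d/M)$ and $\ell\le4c\min(M,d\sqrt M)$. Hence $L\ell/\sqrt M\le8cL_0d$, which is at most $\theta d$ for small $c$. $\square$

The next lemma shows that regular configurations sharing most of their points have nearly the same orientation.

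**Lemma 11** *Let $z$ and $\tilde z$ be regular, with $\tilde z_i=Az_i$ for all but at most $2\ell$ indices. Put $R=\mathrm{pol}(H(z))$ and $\tilde R=\mathrm{pol}(H(\tilde z))$. Then the singular values of $A$ lie in $[1-\delta,1+\delta]$, and*
$$\|\mathrm{pol}(\tilde R'A)-R'\|_F\le\delta\sqrt d/2 .$$

PROOF OF LEMMA 11. Apply (R3) to both configurations on their common indices. This gives
$$\frac{1-\theta}{1+\theta}I_d\preceq AA'\preceq\frac{1+\theta}{1-\theta}I_d .$$
Thus $Q=\mathrm{pol}(A)$ satisfies $\|A-Q\|\le2\theta\le\delta$, which proves the first assertion.

Let $\ell_j$ be the number of exceptional indices in block $j$. For a unit vector $v$, split each term $a=v'\tilde z_i$ or $a=(A'v)'z_i$ into $r(a)$ and $a-r(a)$. The latter parts have absolute value at most $L$, and they cancel on the common indices. Since $\|A'v\|\le2$,
$$\|\tilde h_j-Ah_j\|\le\rho_j(\tilde z)+\rho_j(z)+2L\ell_j/\sqrt M .$$
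By (R2) and (4), these norms sum to at most $6\theta d$. By (R1), each is at most $3K$. Writing $H=H(z)$ and $\tilde H=H(\tilde z)$, we obtain
$$\|\tilde H-QH\|_F\le\sqrt{18K\theta d}+2K\theta\sqrt d\le7\sqrt{K\theta d}. \tag{5}$$

Let $\sigma_j$ and $v_j$ be the singular values and right singular vectors of $H$. The polar factor $\tilde R$ maximizes the Frobenius inner product with $\tilde H$ over $O(d)$. Therefore
$$\frac12\sum_j\sigma_j\|(QR-\tilde R)v_j\|^2=\langle QH,\,QR-\tilde R\rangle\le\langle QH-\tilde H,\,QR-\tilde R\rangle\le14\sqrt{K\theta}\,d,$$
by (5) and $\|QR-\tilde R\|_F\le2\sqrt d$. Separating the indices with $\sigma_j<t$, and using (R1) and (4), gives
$$\|QR-\tilde R\|_F^2\le4\beta d+28\sqrt{K\theta}\,d/t\le5\beta d=\delta^2d/4 .$$
Since $\mathrm{pol}(\tilde R'A)=\tilde R'Q$ and $\|\tilde R'Q-R'\|_F=\|QR-\tilde R\|_F$, the result follows. $\square$

**Algorithm B, for a replacement robust SICS functional**

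1. Find the lexicographically first affinely independent $(d+1)$-tuple in $\mathbb Y$, and map it affinely to $0,e_1,\dots,e_d$. Let $D_0$ be the linear part of this map and $\mathbb Y^\circ$ the transformed data.
2. Seek a nonsingular $B$ and a regular $\tilde z$ such that $B\zeta_i(\mathbb Y^\circ)=\tilde z_i$ for all but at most $\ell$ indices.
3. If such pairs exist, select one as a function of $\mathbb Y^\circ$ alone, and put $D(\mathbb Y)=\mathrm{pol}(H(\tilde z))'BD_0$. Otherwise put $D(\mathbb Y)=D_0$.

The conditions in Step 2 are semialgebraic, so the selection can be made semialgebraic, and hence Borel.

PROOF OF THEOREM 9(ii). Under an affine transformation with linear part $A$, the matrix $\mathbb Y^\circ$ is unchanged and $D_0$ becomes $D_0A^{-1}$. Thus $D$ is a SICS functional with $k=1$.

By Lemma 10, $z=\Sigma^{-1/2}\zeta(\mathbb X)$ is regular with probability at least $1-\delta$. Assume this event, and let $\mathbb Y$ differ from $\mathbb X$ in at most $\ell$ observations. By (R3), $\mathbb Y\in\mathcal X$. The pair $(\Sigma^{-1/2}D_0^{-1},z)$ qualifies in Step 2, so some pair $(B,\tilde z)$ is selected.

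Put $A=BD_0\Sigma^{1/2}$. Then $\tilde z_i=Az_i$ for all but at most $2\ell$ indices, and $D(\mathbb Y)\Sigma^{1/2}=\tilde R'A$. Lemma 11 gives the bounds on the singular values, together with $\|U(\mathbb Y)-R'\|_F\le\delta\sqrt d/2$. The same bound holds for $\mathbb Y=\mathbb X$, and (3) follows. $\square$

# 6 Conclusions and Recommendations

1. For $n\ge d+3$, standardization by one SICS functional cannot preserve continuity for all outlyingness functions. Algorithm A does, and its size is optimal up to a constant factor. The exact constant remains open.

2. For continuous affine invariant outlyingness of maximum type, the number of directions must grow with the sample size. At the size of the stackloss data ($n=21$, $d=4$), the least number is exactly $20$. Theorem 6 does not cover other ways of combining projections, such as the MDP and RTRP functions of Mazumder and Serfling (2011).

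3. For every compact linear group, one more evaluation than the dimension of the orbit space suffices for continuous invariant averaging. Our continuity results give neither Lipschitz constants nor the sizes of unavoidable jumps, and Theorem 7 gives no running time.

4. At the normal model with $n\ge Cd$, the largest contamination fraction compatible with a stable orientation, in the sense of (3), has order $\min(1,d/\sqrt n)$. It remains open whether this order can be attained in polynomial time, or by a functional that ignores the ordering of the observations.
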